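\documentclass[11pt,a4paper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\DIS}{\mathrm{DIS}}
\newcommand{\POS}{\mathrm{POS}}

\title{Label Complexity of Matched-Pair Active Learning:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
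An active matched-pair design saves experiments by learning where a treatment works and enrolling participants there. Li, Dasarathy and Berisha bound the number of experiments after which their design, \textit{MPED-RobustCAL}, tightly encloses the region of responders. Their proof imports a localized concentration theorem that rests on chaining and Talagrand's inequality. This paper proves the same passive and active bounds from one exponential-moment inequality. That inequality takes half a page, and its only outside ingredient is the Sauer--Shelah lemma. We also show that the confidence schedule in the original proof costs an iterated logarithm that is absent from the stated bounds, and we remove this cost by changing one confidence level.
\end{abstract}

\section{Introduction}
In a matched-pair experimental design (MPED), one of two similar participants receives a treatment and the other serves as a control. Recording whether their outcomes differ by at least a threshold $\gamma$ turns each experiment into a noisy binary label. Locating the region $\Omega_\gamma$ of responders then becomes a classification problem in which labels are expensive.

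\citet{li2025} address this problem with \textit{MPED-RobustCAL}, which maintains a set of classifiers and enrolls anyone whom at least one of them calls a responder. Their main result, Theorem~4.5, says that the enrollment region contains $\Omega_\gamma$ and bounds the number of labels needed to shrink it. The hard part is the complexity term $d\log\theta$, where $d$ is the VC dimension and $\theta$ is the disagreement coefficient. A standard VC bound gives $d\log(1/\epsilon)$ in its place at accuracy $\epsilon$.

\paragraph{Related Work}
The proof of \citet{li2025} adapts the analysis of RobustCAL in \citet[Theorem~5.4]{hanneke2014}, an algorithm descended from \citet{balcan2006}. Both proofs obtain $d\log\theta$ by quoting \citet{gine2006}, whose argument combines covering numbers of VC classes, chaining bounds for expected suprema, Talagrand's inequality and peeling. \citet{zhivotovskiy2018} take another route under bounded noise, through shifted symmetrization, offset Rademacher processes and local packing numbers. Their bound is in terms of a worst-case local entropy rather than $\theta$. Closest to our symmetrization step is the proof of inequality~(4) in \citet{portier2026}, which arranges for every pattern on a double sample to contribute expectation at most one. That inequality is noise-free and involves the global growth function.

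Several other known ideas appear below. The ghost sample is due to \citet{vapnik1971}, and \citet{catoni2004} uses it inside exponential moments. Exponentiated excess losses are central to \citet{vanerven2015} and \citet{grunwald2019}. Products of mean-one factors are the wealth processes of testing by betting \citep{shafer2021,waudby2024}. Applying VC bounds only inside a disagreement region is a technique of \citet{hanneke2016}.

\textbf{In this paper}, we symmetrize a \emph{product} instead of a sum. The symmetrized product is nonnegative and has mean exactly one, so its expected supremum is at most the expected number of patterns. On a ball around the Bayes classifier, that number is bounded by a polynomial in the radius. One Gamma integral, a continuous form of peeling, then handles all radii together. The paper makes three contributions.
\begin{itemize}
\item We prove a one-sided inequality (Lemma~\ref{lem:moment}) that replaces both concentration inequalities and the passive learning theorem quoted by \citet{li2025}. Its proof needs no covering numbers, no chaining and no concentration inequality.
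\item We deduce the passive and active bounds together (Theorem~\ref{thm:main}). The deduction is a shortened form of the induction and label count of \citet{hanneke2014} and \citet{li2025}. The whole proof is in Appendices~\ref{app:bayes}--\ref{app:main}.
\item We show that the stated bounds require a small correction to the original confidence schedule (Proposition~\ref{prop:schedule}). This observation is not used in the proof of the theorem.
\end{itemize}

\section{Preliminaries}
This section fixes the outcome model and the notation for classifiers. As is customary for such bounds, $\log x$ means $\max\{1,\ln x\}$, and the suprema and regions that we consider are assumed measurable.

\subsection{Data model}
A participant has covariates $X\sim p_X$ in a space $\mathcal X$, and $P(D)$ denotes the probability that $X\in D$. Under assignment $A\in\{0,1\}$, the outcome is
\[
Y^A(X)=A\,\Delta(X)+f(X)+E,
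\]
where $\Delta$ is the treatment effect and $E$ is centered Gaussian noise, independent across participants. The target region is $\Omega_\gamma=\{x:\Delta(x)\ge\gamma\}$. To label $X$, the experimenter finds a match and treats one member of the pair at random. The label is $Z=1$ if the treated outcome minus the control outcome is at least $\gamma$, and $Z=0$ otherwise.

Arrivals form an i.i.d.\ sequence $W_i=(X_i,Z_i)$, in which $Z_i$ is seen only if $X_i$ is enrolled. We write $\eta(x)=P(Z=1\mid X=x)$, and $q^*=\one\{\eta\ge1/2\}$ for the Bayes classifier.

\subsection{Classifiers and disagreement}
Let $\CC$ be a class of classifiers $\mathcal X\to\{0,1\}$ with VC dimension $1\le d<\infty$. The only result that we quote is the following.

\begin{lemma}[\citealp{sauer1972,shelah1972}]\label{lem:sauer}
A class of VC dimension at most $d$ realizes at most $\sum_{j=0}^d\binom nj$ label patterns on any $n\ge0$ points.
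\end{lemma}

For $\cC\subseteq\CC$, let $\DIS(\cC)$ be the set of points where two members of $\cC$ differ, and let $\POS(\cC)$ be the set where all members equal $1$. Put $r(h)=P(h\ne q^*)$ and $\CC(r)=\{h\in\CC:r(h)\le r\}$.

\begin{definition}[Disagreement coefficient; see \citealp{hanneke2014}]
For $r_0\ge0$,
\[
\theta_{q^*}(r_0)=1\vee\sup_{r>r_0}\frac{P(\DIS(\CC(r)))}{r}.
\]
\end{definition}
This function is nonincreasing. We abbreviate $\theta=\theta_{q^*}(0)$ and assume $\theta<\infty$, since the bounds are otherwise vacuous.

\section{Problem Setup}
We work under the alternative hypothesis $H_1$ that responders exist, so $P(\Omega_\gamma)>0$. The two assumptions are those of \citet{li2025}. The first is their Assumption~3.2, in the form in which they use it in their Section~4.1.

\begin{assumption}[Balanced pairs]\label{as:balance}
Under each assignment, the two members of a pair have the same outcome distribution.
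\end{assumption}

\begin{assumption}[Bounded noise; \citealp{massart2006}]\label{as:noise}
We have $q^*\in\CC$, and there is $a\ge1$ with $|2\eta(X)-1|\ge1/a$ almost surely.
\end{assumption}

As in the original theorem, $a$ is a constant: the notation $\cO(\cdot)$ hides factors that depend on $a$ alone.

A nonempty classifier set $\cC$ defines the enrollment region
\[
\hat\Omega_\gamma=\DIS(\cC)\cup\POS(\cC)=\{x: h(x)=1\text{ for some }h\in\cC\}.
\]
Given $\epsilon,\delta\in(0,1)$, the experimenter wants, with probability at least $1-\delta$, a set $\cC$ such that
\begin{equation}\label{eq:goal}
\sup_{h\in\cC}r(h)\le\epsilon,\qquad
\Omega_\gamma\subseteq\hat\Omega_\gamma,\qquad
\mathcal R:=\frac{P(\hat\Omega_\gamma)}{P(\Omega_\gamma)}\le1+\frac{\theta\epsilon}{P(\Omega_\gamma)}.
\end{equation}
The original statement prints the first and third relations as equalities; its proof treats them as upper bounds.

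\section{Analysis of the Active Matched-Pair Design}
This section recalls the design and states the results. All proofs are in the appendices.

\subsection{Identifying $\Omega_\gamma$ by classification}
The link between responders and classifiers is Proposition~4.1 of \citet{li2025}, which we reprove in Appendix~\ref{app:bayes}.

\begin{proposition}\label{prop:bayes}
Under Assumption~\ref{as:balance}, $\Omega_\gamma=\{x:q^*(x)=1\}$.
\end{proposition}

\subsection{The design and its tolerance}
Algorithm~\ref{alg:mped} removes classifiers at the \emph{checkpoints} $m=2,4,8,\dots$. \emph{Passive learning} is the same procedure with every arrival labeled.

\begin{algorithm}[h]
\caption{\textit{MPED-RobustCAL} \citep{li2025}, with label budget $B$}\label{alg:mped}
\begin{algorithmic}[1]
\State $m\gets0$, \ $Q\gets$ empty list, \ $\cC\gets\CC$
\While{$|Q|<B$ and $m<2^B$}
\State $m\gets m+1$
\If{$X_m\in\DIS(\cC)\cup\POS(\cC)$}
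\State run a matched-pair experiment and append $(X_m,Z_m)$ to $Q$
\EndIf
\If{$m$ is a checkpoint}
\State keep those $h\in\cC$ that make at most $\tau_m$ more mistakes on $Q$ than the best member of $\cC$
\EndIf
\EndWhile
\State \textbf{return} $\cC$
\end{algorithmic}
\end{algorithm}

The full design also feeds the outcomes to a sequential two-sample test, whose only effect on the run is to stop it. As in the original proof, label complexity refers to the run that the test does not interrupt. An interrupted run is an initial segment of that run.

\paragraph{The tolerance}
Write $\theta_m=\theta_{q^*}(a^2d/m)$, and let $\beta$ be the Bayes error. Under bounded noise, the tolerance $\tau_m=m\bar U(m,\delta)$ of \citet{li2025} at confidence level $\delta_m$ is
\[
\tau_m=\hat c\,\min\left\{
\begin{array}{l}
a\bigl(d\log\theta_m+\log\frac1{\delta_m}\bigr),\\[4pt]
d\log\theta_{q^*}(d/m)+\log\frac1{\delta_m}+\sqrt{m\bigl(\beta d\log\theta_{q^*}(\beta)+\log\frac1{\delta_m}\bigr)}
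\end{array}\right\}.
\]
Since $\theta_m\le\theta_{q^*}(d/m)\le\theta$, it satisfies
\begin{equation}\label{eq:tau}
\hat c\Bigl(d\log\theta_m+\log\frac1{\delta_m}\Bigr)\le\tau_m\le\hat c\,a\Bigl(d\log\theta+\log\frac1{\delta_m}\Bigr).
\end{equation}
We use nothing else about the formula. Set $\hat c=32a\log a$ and $K=d\log\theta+\log(1/\delta)$, and let $N$ be the first checkpoint with $N\ge8\hat c\,a^2K/\epsilon$. The confidence levels are
\begin{equation}\label{eq:schedule}
\delta_m=\frac{\delta}{(\log_2 2m)^2}\quad(m\ne N),\qquad \delta_N=\delta .
\end{equation}

\begin{remark}
These choices differ from the original appendix in two places. First, $\hat c$ is there an unspecified universal constant. Ours is explicit but depends on $a$, as the tolerance and the constants in the theorem already do. Any larger constant also works, and we do not optimize the dependence on $a$. Second, the original schedule makes no exception at $m=N$. The exception alters none of the first $N$ enrollment decisions, and Proposition~\ref{prop:schedule} shows that the stated bounds fail under the unmodified schedule.
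\end{remark}

\subsection{Label complexity}
The following is Theorem~4.5 of \citet{li2025}.

\begin{theorem}\label{thm:main}
Under $H_1$ and Assumptions~\ref{as:balance} and~\ref{as:noise}, there are quantities
\[
\Lambda'=\cO\Bigl(\frac1\epsilon\Bigl(d\log\theta+\log\frac1\delta\Bigr)\Bigr),\qquad
\Lambda=\cO\Bigl(\theta\log\frac1\epsilon\,\Bigl(d\log\theta+\log\frac{\log(1/\epsilon)}\delta\Bigr)\Bigr)
\]
such that each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] Passive learning attains~\eqref{eq:goal} within $\Lambda'$ labels.
\item[(b)] MPED-RobustCAL attains~\eqref{eq:goal} within $\Lambda'P(\Omega_\gamma)+\Lambda$ labels.
\end{enumerate}
In each case any budget of at least the stated size suffices. On the same events, \eqref{eq:goal} persists for the rest of the run, and $\Omega_\gamma\subseteq\hat\Omega_\gamma$ holds at every step.
\end{theorem}

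The proof follows the number of extra mistakes that $h$ makes on the first $m$ arrivals,
\[
S_m(h)=\sum_{i=1}^m\xi_h(W_i),\qquad \xi_h(x,z)=\one\{h(x)\ne z\}-\one\{q^*(x)\ne z\}.
\]
To keep $q^*$, we need that $S_m(h)$ is never very negative. To discard distant classifiers, we need that $S_m(h)$ is large when $r(h)$ is large. Both are lower bounds on $S_m(h)$, and one inequality supplies them.

\begin{lemma}\label{lem:moment}
Under Assumption~\ref{as:noise}, with $\lambda=1/(4a)$, every $m\ge1$ satisfies
\[
\E\sup_{h\in\CC}\exp\bigl(\lambda^2m\,r(h)-\lambda S_m(h)\bigr)\le(90a^2\theta_m)^d .
\]
\end{lemma}

Appendix~\ref{app:moment} proves the lemma, and Appendix~\ref{app:main} deduces the theorem. The last result, proved in Appendix~\ref{app:schedule}, describes the unmodified schedule.

\begin{proposition}\label{prop:schedule}
Suppose that $\delta_m=\delta/(\log_2 2m)^2$ at every checkpoint.
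\begin{enumerate}
\item[(a)] Theorem~\ref{thm:main} holds with $\log(\log(1/\epsilon)/\delta)$ in place of $\log(1/\delta)$ in $\Lambda'$.
\item[(b)] There is an instance with $d=1$, $\theta=2$ and $P(\Omega_\gamma)=1/2$ on which, for any fixed $\hat c>0$, $\delta\in(0,1)$ and $C\ge1$, the probability of attaining~\eqref{eq:goal} with a budget $B\le C/\epsilon$ tends to $0$ as $\epsilon\to0$.
\end{enumerate}
\end{proposition}

\begin{remark}
On the instance in (b), the bounds of Theorem~\ref{thm:main} are $\cO(1/\epsilon)$, so no proof can give them for the unmodified schedule. The original argument drops the iterated logarithm when it bounds the number of arrivals by the passive sample size at confidence $\delta$.
\end{remark}

\section{Conclusion}
The enclosure and label complexity guarantees of \textit{MPED-RobustCAL} follow from a single lower bound on the excess mistakes of all classifiers. Symmetrizing a product reduces this bound to counting patterns in a disagreement region. Under bounded noise, the Sauer--Shelah lemma and Markov's inequality therefore suffice for the term $d\log\theta$, in both passive and active learning.

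\appendix

\section{Proof of Proposition~\ref{prop:bayes}}\label{app:bayes}
\begin{proof}
Given $X=x$, the treated outcome minus the control outcome is Gaussian with mean $\Delta(x)$. It is at least $\gamma$ with probability at least $1/2$ exactly when $\Delta(x)\ge\gamma$.
\end{proof}

\section{Proof of Lemma~\ref{lem:moment}}\label{app:moment}
\begin{proof}
Put $g_h=e^{-\lambda\xi_h}$, which takes values in $[3/4,4/3]$, and define
\[
M(h)=\prod_{i=1}^m\bigl(1+g_h(W_i)-\E g_h\bigr).
\]

\emph{Step 1: compare with the product.}
We have $\E\xi_h^2=r(h)$ and $\E\xi_h=\E[\,|2\eta-1|\,\one\{h\ne q^*\}]\ge4\lambda r(h)$. The bound $e^u\le1+u+u^2$ for $|u|\le1$ gives $\E g_h\le1-3\lambda^2r(h)$. Since $2\lambda^2r(h)\le1/8$, it also gives $e^{2\lambda^2r(h)}\le1+\frac94\lambda^2r(h)$. Hence
\[
e^{2\lambda^2r(h)}g_h\le g_h+3\lambda^2r(h)\le1+g_h-\E g_h .
\]
Multiplying over the sample, we obtain
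\begin{equation}\label{eq:compare}
\exp\bigl(\lambda^2m\,r(h)-\lambda S_m(h)\bigr)\le e^{-\lambda^2m\,r(h)}M(h).
\end{equation}

\emph{Step 2: count patterns.}
Fix a nonempty $\cH\subseteq\CC$. Let $(W_i')$ be an independent copy of the sample, and let $(s_i)$ be independent uniform signs. By independence, $M(h)$ is the mean of $\prod_i(1+g_h(W_i)-g_h(W_i'))$ over the copy. Swapping $W_i$ with $W_i'$ whenever $s_i=-1$ preserves the joint law of the two samples, so
\[
\E\sup_{h\in\cH}M(h)\le\E\sup_{h\in\cH}\prod_{i=1}^m\Bigl(1+s_i\bigl(g_h(W_i)-g_h(W_i')\bigr)\Bigr).
\]
Condition on both samples. Each product on the right is nonnegative, has mean $1$ over the signs, and depends on $h$ only through its pattern on the $2m$ covariates. Bounding the supremum by the sum over patterns shows that its conditional mean is at most the number of patterns.

Patterns can differ only at the covariates that lie in $\DIS(\cH)$. Their number $T$ is binomial with parameters $2m$ and $\pi=P(\DIS(\cH))$. By Lemma~\ref{lem:sauer},
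\begin{equation}\label{eq:count}
\E\sup_{h\in\cH}M(h)\le\sum_{j=0}^d\E\binom Tj=\sum_{j=0}^d\binom{2m}j\pi^j\le\sum_{j=0}^d\frac{(2m\pi)^j}{j!}.
\end{equation}

\emph{Step 3: integrate over the radius.}
Let $\cH_t=\{h\in\CC:\lambda^2m\,r(h)\le t\}=\CC(16a^2t/m)$. For every $h\in\CC$,
\[
e^{-\lambda^2m\,r(h)}M(h)=\int_{d+\lambda^2m\,r(h)}^\infty e^{d-t}M(h)\,\mathrm dt\le\int_d^\infty e^{d-t}\sup_{q\in\cH_t}M(q)\,\mathrm dt .
\]
For $t\ge d$, the definition of $\theta_m$ gives $2mP(\DIS(\cH_t))\le32a^2\theta_mt$. By~\eqref{eq:compare} and~\eqref{eq:count}, the expectation in the lemma is therefore at most
\[
e^d\sum_{j=0}^d(32a^2\theta_m)^j\int_0^\infty\frac{t^je^{-t}}{j!}\,\mathrm dt
=e^d\sum_{j=0}^d(32a^2\theta_m)^j
\le e^d(1+32a^2\theta_m)^d\le(90a^2\theta_m)^d. \qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
We let the loop run indefinitely and check its stopping conditions at the end. By Lemma~\ref{lem:moment} and Markov's inequality, at a checkpoint $m$ we have, with probability at least $1-\delta_m/3$,
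\[
\sup_{h\in\CC}\Bigl(\frac{m\,r(h)}{4a}-S_m(h)\Bigr)
\le4a\Bigl(d\ln(90a^2\theta_m)+\ln\frac3{\delta_m}\Bigr)
\le32a\log a\,\Bigl(d\log\theta_m+\log\frac1{\delta_m}\Bigr)\le\tau_m .
\]
The levels~\eqref{eq:schedule} sum to at most $\delta+\delta\sum_{k\ge2}k^{-2}<2\delta$. So, with probability at least $1-2\delta/3$,
\begin{equation}\label{eq:good}
S_m(h)\ge\frac{m\,r(h)}{4a}-\tau_m\qquad\text{for all $h\in\CC$ and all checkpoints $m$.}
\end{equation}

\emph{Accuracy and enclosure.}
Assume~\eqref{eq:good}, and suppose that $q^*\in\cC$ just before the elimination at checkpoint $m$, as is the case for $m=2$. The set $\cC$ only shrinks, so all its current members predict $0$ at every arrival skipped so far. Thus each $h\in\cC$ makes exactly $S_m(h)$ more mistakes on $Q$ than $q^*$ does. This also holds for passive learning, which skips nothing.

Since $S_m(h)\ge-\tau_m$ for all $h$, the classifier $q^*$ is kept. Any $h$ that is kept has $S_m(h)\le\tau_m$, and hence $r(h)\le8a\tau_m/m$ by~\eqref{eq:good}. By induction, $q^*$ is never removed, and
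\begin{equation}\label{eq:ball}
\cC\subseteq\CC(8a\tau_m/m)\qquad\text{after checkpoint $m$.}
\end{equation}
Because $q^*\in\cC$, Proposition~\ref{prop:bayes} gives, at every step,
\begin{equation}\label{eq:sandwich}
\Omega_\gamma\subseteq\hat\Omega_\gamma\subseteq\Omega_\gamma\cup\DIS(\cC).
\end{equation}
By~\eqref{eq:tau} and $\delta_N=\delta$, we have $8a\tau_N/N\le8\hat c\,a^2K/N\le\epsilon$. From checkpoint $N$ on, therefore, $\cC\subseteq\CC(\epsilon)$ and $P(\DIS(\cC))\le\theta\epsilon$. Together with~\eqref{eq:sandwich}, this is~\eqref{eq:goal}. Part~(a) follows with $\Lambda'=2N=\cO(K/\epsilon)$.

\emph{Number of labels.}
Let $J$ be the set of checkpoints in $[\epsilon N,N)$, so that $|J|\le\log_2(1/\epsilon)$. For $m\in J$ and $m<i\le2m$, put
\[
D_i=\Omega_\gamma\cup\DIS\bigl(\CC(8a\tau_m/m)\bigr).
\]
For the remaining $i\le N$, of which there are at most $2\epsilon N$, put $D_i=\mathcal X$. On the event~\eqref{eq:good}, the inclusions~\eqref{eq:ball} and~\eqref{eq:sandwich} show that the design uses at most $L=\sum_{i\le N}\one\{X_i\in D_i\}$ labels through checkpoint $N$.

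Write $K'=K+\log\log(1/\epsilon)$. For $m\in J$, \eqref{eq:tau} gives $\tau_m\le\hat c\,a(K+2\ln\log_2N)=\cO(K')$. Hence
\[
\E L\le NP(\Omega_\gamma)+2\epsilon N+8a\theta\sum_{m\in J}\tau_m
=NP(\Omega_\gamma)+\cO\bigl(\theta K'\log(1/\epsilon)\bigr).
\]
The sets $D_i$ are deterministic, so $\E2^L=\prod_i(1+P(D_i))\le e^{\E L}\le4^{\E L}$. By Markov's inequality, with probability at least $1-\delta/3$,
\[
L<2\E L+\log_2(3/\delta)\le\Lambda'P(\Omega_\gamma)+\Lambda,
\]
where $\Lambda=\cO(\theta K'\log(1/\epsilon))$ has the order stated in the theorem. Since $\log_2N=\cO(K+\log(1/\epsilon))$, we may also take $\Lambda\ge\log_2N$. For $B\ge\Lambda'P(\Omega_\gamma)+\Lambda$, neither stopping condition then ends the run before checkpoint $N$ is completed. The two failure probabilities add up to at most $\delta$, which proves~(b).
\end{proof}

\section{Proof of Proposition~\ref{prop:schedule}}\label{app:schedule}
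\begin{proof}
(a) Redefine $N$ as the first checkpoint with $8a\tau_N\le\epsilon N$. Since $\tau_m\le\hat c\,a(K+2\ln\log_2 2m)$, we have $N=\cO(K'/\epsilon)$. Appendix~\ref{app:main} applies with this $N$ and gives $\Lambda'=2N$ and the same order for $\Lambda$.

(b) Let $X$ be uniform on $[0,1]$, let $\Delta=2\gamma\one_{[1/2,1]}$, and let the noise have a fixed variance. Take $\CC=\{\one_{[b,1]}:b\in[0,1]\}$. Then $|2\eta-1|$ is a positive constant, $d=1$, $\theta=2$ and $P(\Omega_\gamma)=1/2$.

Fix $\kappa\in(0,1)$, and put $I=[1/2-\epsilon,1/2+2\epsilon]$ and $h=\one_{[1/2+2\epsilon,1]}$. With probability at least $1-3\kappa-o(1)$, none of the first $\kappa/\epsilon$ arrivals lies in $I$, and more than $C/\epsilon$ of the first $4C/\epsilon$ arrivals lie in $\Omega_\gamma$. Suppose that this happens and that the returned set satisfies~\eqref{eq:goal}.

Enrollment regions only shrink, so every arrival in $\Omega_\gamma$ was labeled, and the run ended by time $4C/\epsilon$. As $r(h)=2\epsilon$, the classifier $h$ was removed at some checkpoint $m\le4C/\epsilon$. The returned set is nonempty and its members agree with $h$ outside $I$, so $m>\kappa/\epsilon$. Current classifiers agree on all skipped arrivals, so the removal implies
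\begin{equation}\label{eq:removal}
\#\{i\le m:X_i\in I\}+\sup_{q\in\CC}\bigl(-S_m(q)\bigr)\ \ge\ S_m(h)-\inf_{q\in\CC}S_m(q)\ >\ \tau_m .
\end{equation}

For each fixed $m\le4C/\epsilon$, the left side is nonnegative. By Lemma~\ref{lem:moment} and Jensen's inequality, its mean is at most $12C+4a\ln(180a^2)$. The interval $(\kappa/\epsilon,4C/\epsilon]$ contains at most $1+\log_2(4C/\kappa)$ checkpoints, and at each of them~\eqref{eq:tau} gives $\tau_m\ge2\hat c\ln\log_2(2\kappa/\epsilon)\to\infty$. By Markov's inequality, the probability that~\eqref{eq:removal} holds at one of them is $o(1)$. The probability of attaining~\eqref{eq:goal} is thus at most $3\kappa+o(1)$, and $\kappa$ was arbitrary.
\end{proof}

\end{document}
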